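# Convergence of Jacobian-Free Training with Control Barrier Function Layers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Li et al. (2026) that Jacobian-free training through a control barrier function (CBF) safety filter approaches Clarke stationarity. We prove it with one matrix equation, one covariance identity and the ordinary chain rule. The matrix equation shows that the theorem's weak-coupling hypothesis forces the filter to be inactive. The objective is therefore continuously differentiable, and no nonsmooth calculus is needed. The proof works under weaker hypotheses and upgrades the lower limit in the conclusion to a limit. The weakening matters: we show that the published hypotheses cannot hold with their stated constant, whereas ours can.

## 1 Introduction

We study the training of a feedback policy with parameters $\theta$ for the problem

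$$
\min_\theta\ F(\theta):=\mathbb E_x\Big[\int_0^T L(t,z_x,u^\star_\theta)\,dt+\Phi(z_x(T))\Big],
\qquad
\dot z_x=f(t,z_x)+g(t,z_x)u^\star_\theta,\quad z_x(0)=x. \tag{1}
$$

Here $x$ is a random initial state and $\Phi$ is the weighted terminal cost. The control $u_\theta^\star(t,z)$ is the output of a safety filter applied to a nominal policy $u_\theta(t,z)\in\mathbb R^m$.

Li et al. (2026) evaluate the filter by Davis–Yin splitting (DYS) and differentiate it approximately by Jacobian-Free Backpropagation (JFB). Their main theorem states that the resulting flow $\theta(\tau)$ satisfies

$$
\liminf_{\tau\to\infty}\Delta(\theta(\tau))=0,\qquad \Delta(\theta):=\operatorname{dist}\big(0,\partial^CF(\theta)\big), \tag{2}
$$

where $\partial^C$ denotes the Clarke subdifferential.

### 1.1 Our Contributions

The only earlier proof of (2) that we know is the original one, which builds on Wu Fung et al. (2022), McKenzie et al. (2024) and Gelphman et al. (2025, 2026). It transfers a contraction bound to a Schur complement and derives an alignment inequality from a condition-number estimate. It then averages twice, using Clarke's interchange theorem, and finishes with Lebourg's mean value theorem and Dini derivatives. Appendix A discusses earlier work further. We contribute the following.

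1. **An exact formula for the alignment.** Multiplying one matrix equation on the left in two ways shows that the filter is inactive and computes the inner product of the true and JFB integrands. This replaces the Schur complement and conditioning estimates, and removes the need for the nonsmooth tools.

2. **A stronger theorem.** We use only two consequences of the original conditioning, coupling and variance assumptions. Neither involves the contraction constant, and we obtain $\nabla F(\theta(\tau))\to0$.

3. **The scope of the original statement.** With the stated contraction constant, the original coupling threshold is never met. Our convergence proof does not use this inconsistency, and we give an example that satisfies our hypotheses.

## 2 Background

Norms are Euclidean or spectral. The Clarke Jacobian of a locally Lipschitz map at a point is the convex hull of the limits of its Jacobians at nearby points of differentiability (Clarke 1990). For a $C^1$ map it contains only the usual Jacobian.

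### 2.1 Control Barrier Functions

A CBF enforces safety through $c\ge1$ affine constraints $A(z)u\le b(z)$ on the control (Ames et al. 2019). The filter projects $u_\theta(t,z)$ onto this polyhedron. We call it *inactive* if $A(z)u_\theta(t,z)<b(z)$ in every coordinate.

### 2.2 Davis–Yin Splitting and Jacobian-Free Backpropagation

Add slack variables, write $y=(u,s)\in\mathbb R^{m+c}$, and put

$$
Q=[\,I\ \ 0\,],\qquad B=[\,A\ \ I\,],\qquad R=\begin{bmatrix}I\\-A\end{bmatrix}.
$$

Let $P$ be the orthogonal projector onto $\ker B=\operatorname{range}R$. Then

$$
BP=0,\qquad R^\top P=R^\top,\qquad QR=I. \tag{3}
$$

Let $P_1$ and $P_2$ be the projections onto $\{s\ge0\}$ and $\{By=b\}$. The map $P_2$ is affine with linear part $P$. For a step size $\zeta\in(0,1)$, the DYS operator (Davis and Yin 2017) is

$$
T_\theta(y)=y-P_1y+P_2\big(2P_1y-y-\zeta Q^\top(QP_1y-u_\theta)\big). \tag{4}
$$

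The filtered control is $u_\theta^\star=Qy^\star$, where $y^\star=T_\theta(y^\star)$.

The map $T_\theta$ is continuous, and it is affine on each region where the slack coordinates have fixed signs. Hence $\partial_y^CT_\theta(y)$ consists of the matrices

$$
K=\begin{bmatrix}K_{uu}&K_{us}\\K_{su}&K_{ss}\end{bmatrix}
=I-\hat D+P\big(2\hat D-I-\zeta Q^\top Q\big),\qquad \hat D=\operatorname{diag}(I,D). \tag{5}
$$

Here $D$ is diagonal, with $D_{ii}=1$ if $s_i>0$, $D_{ii}=0$ if $s_i<0$, and $D_{ii}\in[0,1]$ arbitrary if $s_i=0$.

Put $N=\partial_\theta u_\theta$. The columns of $\partial_\theta T_\theta=\zeta PQ^\top N$ lie in the range of $R$, so

$$
\partial_\theta T_\theta=:\begin{bmatrix}M^u\\M^s\end{bmatrix}=RM^u,
\qquad
\zeta N=R^\top\partial_\theta T_\theta=(I+A^\top A)M^u. \tag{6}
$$

Implicit differentiation of $y^\star$ uses $(I-K)^{-1}\partial_\theta T_\theta$. JFB drops the inverse (Wu Fung et al. 2022).

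## 3 Training with Safety Filters Along Trajectories

### 3.1 Convergence Analysis

Let $p_x$ be the adjoint state of the closed-loop system (1), written out in Appendix C.3. Let $h=\nabla_uL+g^\top p_x$ be the control gradient of the Hamiltonian. For fixed $\theta$ and a measurable selection $K\in\partial^C_yT_\theta(y^\star)$ along the trajectories, the true and JFB integrands are

$$
v(t,x)=\big(Q(I-K)^{-1}\partial_\theta T_\theta\big)^\top h,\qquad w(t,x)=(M^u)^\top h. \tag{7}
$$

From now on, $\mathbb E$ averages over the initial state at fixed $t$, and $\bar q=\frac1T\int_0^T\mathbb E q\,dt$. Training follows the flow

$$
\theta'(\tau)=-d(\theta(\tau)),\qquad d(\theta):=\mathbb E\int_0^Tw\,dt=T\bar w. \tag{8}
$$

We make explicit the conventions that this setup presupposes. The trajectories and the flow exist and stay in their domains. The functions $f,g,L,\Phi,u_\theta$ and their first derivatives in $z,u,\theta$ are jointly continuous on a neighborhood of these domains, as is usual for the adjoint equation.

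### 3.2 Assumptions

The following are the hypotheses of Li et al., collected into three groups.

**Assumption 1 (Rank, compactness and smoothness).** The matrix $A(z)$ has full row rank, the domains of $x,z,\theta$ are compact, and $T_\theta$ is $C^1$ in $(\theta,z)$.

Li et al. also impose Lipschitz, continuity and boundedness conditions on $T_\theta$, $u_\theta^\star$, $F$ and the JFB direction. Our proof does not need them.

Let $\gamma\in(0,1)$ be the contraction constant of Lemma 4 below. At each $(\theta,t,z)$, let $\sigma_-^2\le\sigma_+^2$ be the extreme eigenvalues of $G=M^u(M^u)^\top$. Let $\delta$ be the maximum of $\|K_{su}\|$ over $K\in\partial_y^CT_\theta(y^\star)$. Define

$$
\beta=1+\gamma+\frac{\gamma\delta}{1-\gamma},\qquad r=\frac{1-\gamma}{\beta},\qquad \gamma_{\rm eff}=\frac{1-r}{1+r},
$$

$$
\Xi=K_{us}(I-K_{ss})^{-1}M^s(M^u)^\top,\qquad
\rho=(1-\gamma)\,\frac{1+r}{2\beta}\,\frac{\sigma_-^2}{\sigma_+^2}\,\big(\sigma_-^2-\gamma_{\rm eff}\sigma_+^2\big),\qquad
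\nu=\frac{\rho-\|\Xi\|}{1-\gamma}.
$$

**Assumption 2 (Conditioning and weak coupling).** For all $\theta,t,z$ and all $K\in\partial_y^CT_\theta(y^\star)$, we have $G\succ0$, $\sigma_+^2/\sigma_-^2<1/\gamma_{\rm eff}$ and $\|\Xi\|\le\rho$.

**Assumption 3 (Variance and time averages).** There is $\epsilon>0$ with the following property. For every $\theta$ and every measurable selection, $v$ and $w$ are integrable. Moreover, for every $(t,x)$ there is $\delta_{\rm var}\in(0,\nu)$ such that, for $q\in\{v,w\}$,

$$
\mathbb E\|q-\mathbb Eq\|^2\le\delta_{\rm var}\|\mathbb Eh\|^2,\qquad
\|\mathbb Eq-\bar q\|^2\le(\nu-\delta_{\rm var})\|\mathbb Eh\|^2-\frac{\epsilon}{T^2}\Delta(\theta)^2. \tag{9}
$$

Here $\nu$ is evaluated at $(\theta,t,z_x(t))$.

Li et al. write the second inequality in (9) as a chain through auxiliary constants, and we keep only its two ends. As in their proof, $\epsilon$ is a single constant. Reading $\nu$ as a lower bound uniform in $x$ gives a stronger assumption, so that reading is also covered.

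### 3.3 Convergence Results

We state the results here and prove them in Appendices B–E. The first lemma ensures that $y^\star$, $\gamma$ and the inverses above exist. It has no other role in the convergence proof.

**Lemma 4 (Contraction).** Under Assumption 1, there is $\gamma\in(0,1)$ such that $\|K\|\le\gamma$ for all $\theta,y,z$ and all $K\in\partial_y^CT_\theta(y)$.

The next lemma extracts all that we use from Assumptions 2 and 3. Put

$$
\mu=\frac{\sigma_-^2-\|\Xi\|}{\zeta}.
$$

**Lemma 5 (Weaker hypotheses).** Assumptions 2 and 3, with any value of $\gamma\in(0,1)$, imply the following.

- **(H1)** $\|\Xi\|<\sigma_-^2$ for all $\theta,t,z$ and all $K\in\partial_y^CT_\theta(y^\star)$.
- **(H2)** There is $\epsilon>0$ such that, for all $\theta$, all selections, all $(t,x)$ and $q\in\{v,w\}$,

$$
\mathbb E\|q-\bar q\|^2\le\mu(\theta,t,z_x(t))\,\|\mathbb Eh\|^2-\frac{\epsilon}{T^2}\Delta(\theta)^2 .
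$$

The key step is pointwise linear algebra.

**Lemma 6 (Inactivity and alignment).** Suppose that $A$ has full row rank and (H1) holds. Then the filter is inactive, $u_\theta^\star=u_\theta$, $\Xi=A^\top AG$ and $v=N^\top h$. Moreover,

$$
\langle v,w\rangle=\zeta^{-1}h^\top(G+\Xi)h\ \ge\ \mu\|h\|^2. \tag{10}
$$

**Theorem 7 (Descent direction).** Under Assumption 1, (H1) and (H2), the objective $F$ is $C^1$ and $\langle\nabla F,d\rangle\ge\epsilon\|\nabla F\|^2$.

**Theorem 8 (Convergence).** Under Assumption 1, (H1) and (H2), every solution of (8) satisfies

$$
\int_0^\infty\|\nabla F(\theta(\tau))\|^2\,d\tau\le\frac{F(\theta(0))-\min F}{\epsilon},
\qquad
\lim_{\tau\to\infty}\Delta(\theta(\tau))=0 .
$$

In particular, (2) holds under Assumptions 1–3.

The last sentence is the convergence theorem of Li et al.

## 4 Scope of the Hypotheses

The passage to (H1) and (H2) is what gives Theorem 8 content.

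**Proposition 9.** Suppose that $A$ has full row rank and that $\gamma$ bounds the Jacobians at every $y$, as in Lemma 4 and in Li et al. Then Assumption 2 cannot hold.

Thus the published statement, read literally, is vacuous. Proposition 9 uses none of the conventions of Section 3.1, so those conventions exclude no case of that statement. One natural repair is to let $\gamma$ bound the Jacobians only at the fixed points. Theorem 8 covers this version too, because Lemma 5 allows any $\gamma\in(0,1)$.

**Example.** Our hypotheses can be met. Take scalar dynamics $\dot z=u$, with $x=0$, $T=1$, $L=u^2/2$, $\Phi=0$ and $u_\theta=\theta$. Let $\theta,z\in[-1,1]$. The barrier $(3-z)/2$ gives $A=1/2$ and $b=(3-z)/2$.

The fixed point is $y^\star=(\theta,\,b-\theta/2)$, whose slack is positive. Equations (5) and (6) give $M^u=4\zeta/5$ and $\Xi=G/4$, so (H1) holds and $\mu=12\zeta/25$. Also $F=\theta^2/2$ and $h=\theta$, and $v,w$ are constant in $t$. Hence (H2) holds with $\epsilon=\mu$.

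## 5 Conclusion

The convergence theorem of Li et al. follows from elementary arguments once its coupling hypothesis is seen to force an inactive filter. The same observation limits its reach. Their reported rollouts do activate the filter, so neither their theorem nor ours covers those experiments. This does not affect their numerical findings or the safety guarantee of the filter. A convergence result for JFB with active constraints will need a different hypothesis.

## Appendix A: Related Work

Wu Fung et al. (2022) introduced JFB and proved descent for contractive layers with a well-conditioned parameter Jacobian. McKenzie et al. (2024) applied it to DYS layers. The orthogonal splitting of $K$ in Appendix B comes from their work and that of Li et al. (2026). Lemma 4 is a result of Li et al., which we reprove without principal angles.

Gelphman et al. (2025, 2026) extended JFB to trajectory costs. The idea of passing from pointwise alignment to descent by subtracting covariances is theirs. Gelphman et al. (2026) and Li et al. do this once over initial states and once over time. Appendix C.3 merges the two steps.

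It is well known that the Jacobian of a projection loses rank at an active constraint; see Gros et al. (2020) for safety filters. This fact lies behind Lemma 6. We have not seen it used to analyze the coupling matrix $\Xi$.

Yang et al. (2026) prove convergence of training through polyhedral projections, with active constraints allowed. They use a conservative Jacobian of the projection and finite-sum losses, so their result does not address the flow (8).

## Appendix B: Proof of Contraction

### B.1 Proof of Lemma 4

First, $P$, $A$ and $b$ inherit smoothness in $z$ from $T_\theta$. Indeed, the linear part of $T_\theta$ on $\{s>0\}$ is $P\operatorname{diag}((1-\zeta)I,I)$. The blocks of $P$ give $A=-P_{su}P_{uu}^{-1}$, and $b=BT_\theta(0)$.

By (5), for a unit vector $(a,e)\in\mathbb R^{m+c}$,

$$
K(a,e)=(I-P)\big(0,(I-D)e\big)+P\big((1-\zeta)a,\,De\big).
$$

The two terms are orthogonal, so

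$$
\|K(a,e)\|^2\le\|(I-D)e\|^2+(1-\zeta)^2\|a\|^2+\|De\|^2\le1 .
$$

Suppose that equality holds throughout. The second inequality forces $a=0$. The first then forces $(0,De)\in\ker B$, so $De=0$. It also forces $(0,e)\perp\operatorname{range}R$, so $A^\top e=0$. Full row rank gives $e=0$, a contradiction.

Thus $\|K(a,e)\|<1$. This quantity is continuous on the compact set of all $z$, $D$ and unit vectors, and it does not depend on $\theta$. Its maximum is therefore less than one. ∎

It follows that the continuous, piecewise affine map $T_\theta$ is a contraction, and that $I-K$ and $I-K_{ss}$ are invertible.

## Appendix C: Proof of Descent Direction

### C.1 Proof of Lemma 5

Since $\beta>1$, we have $0<r<1$ and $\gamma_{\rm eff}>0$. The definition of $\rho$ and Assumption 2 give

$$
\|\Xi\|\le\rho\le(1-\gamma)\sigma_-^2 . \tag{11}
$$

This proves (H1) and shows that $\nu\le\sigma_-^2-\|\Xi\|\le\mu$. For (H2), add the two inequalities in (9) and use

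$$
\mathbb E\|q-\bar q\|^2=\mathbb E\|q-\mathbb Eq\|^2+\|\mathbb Eq-\bar q\|^2 .
$$

The terms containing $\delta_{\rm var}$ cancel. ∎

### C.2 Proof of Lemma 6

Fix $\theta,t,z$ and $K\in\partial_y^CT_\theta(y^\star)$, and set $Z=(I-K_{ss})^{-1}AG$. By (6), $M^s=-AM^u$, so $\Xi=-K_{us}Z$. Hence

$$
(I-K)\begin{bmatrix}0\\Z\end{bmatrix}=\begin{bmatrix}\Xi\\AG\end{bmatrix}. \tag{12}
$$

**Step 1 (Multiply by $B$).** By (3) and (5), $B(I-K)=B\hat D$. So (12) gives

$$
DZ=A(G+\Xi).
$$

By (H1), $G+\Xi$ is invertible. The right side therefore has rank $c$, and $D$ is invertible. This holds for every $D$ allowed in (5), so every slack coordinate of $y^\star$ is positive and $D=I$.

Now $P_1y^\star=y^\star$, and the fixed-point equation reads

$$
y^\star=P_2\big(y^\star-\zeta Q^\top(u^\star_\theta-u_\theta)\big).
$$

Thus $By^\star=b$, and $Q^\top(u_\theta^\star-u_\theta)$ is orthogonal to the range of $R$. Since $R^\top Q^\top=I$, we obtain $u_\theta^\star=u_\theta$. Positivity of the slack then gives $Au_\theta<b$.

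**Step 2 (Multiply by $R^\top$).** With $D=I$, (5) becomes $K=P(I-\zeta Q^\top Q)$. By (3),

$$
R^\top(I-K)=\zeta Q. \tag{13}
$$

Multiplying (12) by $R^\top$ therefore gives $0=\Xi-A^\top AG$. Equations (13) and (6) also give

$$
Q(I-K)^{-1}\partial_\theta T_\theta=\zeta^{-1}R^\top\partial_\theta T_\theta=N,
$$

so $v=N^\top h$. Using (6) once more,

$$
\zeta\langle v,w\rangle=h^\top\zeta N(M^u)^\top h=h^\top(I+A^\top A)Gh=h^\top(G+\Xi)h\ge(\sigma_-^2-\|\Xi\|)\|h\|^2 .
$$

This is (10). ∎

### C.3 Proof of Theorem 7

**Step 1 (The gradient).** By Lemma 6, $Au_\theta<b$ on the compact domain of $(\theta,t,z)$, and hence on a neighborhood of it. There $u_\theta^\star=u_\theta$. The closed-loop field $\varphi=f+gu_\theta$ and running cost $\ell=L(t,z,u_\theta)$ are thus $C^1$ in $(\theta,z)$, and the classical adjoint calculation applies.

Explicitly, the adjoint state and the sensitivity $Y=\partial_\theta z_x$ solve

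$$
-\dot p_x=\nabla_z\ell+(\partial_z\varphi)^\top p_x,\quad p_x(T)=\nabla\Phi(z_x(T)),
\qquad
\dot Y=(\partial_z\varphi)Y+gN,\quad Y(0)=0 .
$$

Hence $\frac{d}{dt}(Y^\top p_x)=N^\top g^\top p_x-Y^\top\nabla_z\ell$. The gradient of the cost of the trajectory from $x$ is therefore

$$
\int_0^T\big(Y^\top\nabla_z\ell+N^\top\nabla_uL\big)\,dt+Y(T)^\top p_x(T)=\int_0^TN^\top h\,dt=\int_0^Tv\,dt .
$$

This is jointly continuous in $(\theta,x)$, and $x$ ranges over a compact set. So $F$ is $C^1$, with $\nabla F=T\bar v$ and $\Delta=\|\nabla F\|$.

**Step 2 (Averaging).** Fix $\theta$ and $t$. Take the infimum over $x$ in (H2), then apply Jensen's inequality and (10). Since $\mu>0$, for $q\in\{v,w\}$ we get

$$
\mathbb E\|q-\bar q\|^2+\frac{\epsilon}{T^2}\Delta^2\le\big(\inf_x\mu\big)\,\mathbb E\|h\|^2\le\mathbb E\langle v,w\rangle .
$$

Because $\langle v-\bar v,w-\bar w\rangle\le\frac12\|v-\bar v\|^2+\frac12\|w-\bar w\|^2$, it follows that

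$$
\frac{\epsilon}{T^2}\Delta^2\le\mathbb E\langle v,w\rangle-\mathbb E\langle v-\bar v,w-\bar w\rangle
=\langle\mathbb Ev,\bar w\rangle+\langle\bar v,\mathbb Ew\rangle-\langle\bar v,\bar w\rangle .
$$

The time average of the right side is $\langle\bar v,\bar w\rangle=T^{-2}\langle\nabla F,d\rangle$. ∎

## Appendix D: Proof of Convergence

### D.1 Proof of Theorem 8

By the chain rule and Theorem 7,

$$
\frac{d}{d\tau}F(\theta(\tau))=-\langle\nabla F,d\rangle\le-\epsilon\|\nabla F(\theta(\tau))\|^2 .
$$

The function $F$ attains its minimum on the compact parameter domain. Integrating gives the stated bound, which already implies (2).

For the full limit, note that $d$ and $\nabla F$ are continuous on that compact domain. So $\theta(\cdot)$ is Lipschitz and $\|\nabla F(\theta(\cdot))\|^2$ is uniformly continuous. A uniformly continuous integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma). The last sentence of the theorem follows from Lemma 5. ∎

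## Appendix E: Final Discussion

Nothing in this appendix is needed for Theorem 8.

**Proof of Proposition 9.** Suppose that Assumption 2 holds. Then (11) and (H1) hold, and Lemma 6 gives $A^\top A=\Xi G^{-1}$. Hence

$$
\|A\|^2\le\|\Xi\|/\sigma_-^2\le1-\gamma .
$$

At a point $y$ with negative slack coordinates we have $D=0$, so (3) and (5) give $BK(0,e)=e$ for all $e\in\mathbb R^c$. Thus $1\le\gamma\|B\|$. Since $\|B\|^2=1+\|A\|^2$,

$$
1\le\gamma^2(1+\|A\|^2)\le\gamma(2-\gamma)<1,
$$

a contradiction. ∎

**A variant that does not use inactivity.** Li et al. work from the inclusion of $\partial^CF(\theta)$ in the set of vectors $T\bar v$, with $v$ a measurable selection. If that inclusion is granted, Lemma 6 can be replaced by an estimate that uses no property of $K$ except $\|K\|\le\gamma$.

Let $\eta=(\eta_u,\eta_s)$ solve $\eta-Q^\top h=K^\top\eta$. The slack block gives $\eta_s^\top=\eta_u^\top K_{us}(I-K_{ss})^{-1}$, so $\langle v,w\rangle=\eta_u^\top(G+\Xi)h$. Completing the square in $\|\eta-Q^\top h\|^2\le\gamma^2\|\eta\|^2$ gives the classical Apollonius ball

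$$
\Big\|\eta-\frac{Q^\top h}{1-\gamma^2}\Big\|\le\frac{\gamma\|h\|}{1-\gamma^2}.
$$

Hence $\langle\eta_u,h\rangle\ge\|h\|^2/(1+\gamma)$ and $\|\eta_u\|\le\|h\|/(1-\gamma)$. Now center $G$ at the midpoint of its spectrum, a device from Wu Fung et al. (2022):

$$
\langle v,w\rangle\ge\Big[\frac{\sigma_+^2+\sigma_-^2}{2(1+\gamma)}-\frac{\sigma_+^2-\sigma_-^2+2\|\Xi\|}{2(1-\gamma)}\Big]\|h\|^2
=\Big[\frac{\sigma_-^2-\gamma\sigma_+^2}{1+\gamma}-\|\Xi\|\Big]\frac{\|h\|^2}{1-\gamma}\ge\nu\|h\|^2 .
$$

The last step uses $\beta\ge1+\gamma$, $\gamma_{\rm eff}\ge\gamma$ and the conditioning bound in Assumption 2.

Step 2 of Appendix C.3, with $\nu$ in place of $\mu$, now gives $\langle\xi,d\rangle\ge\epsilon\Delta^2$ for every $\xi\in\partial^CF$. If $F$ is Lipschitz and $d$ is bounded, as Li et al. assume, then $F\circ\theta$ is Lipschitz. Any directional derivative of $F$ in a direction $e$ is at most $\max_{\xi\in\partial^CF}\langle\xi,e\rangle$ (Clarke 1990, Proposition 2.1.2). So $(F\circ\theta)'\le-\epsilon\Delta^2$ almost everywhere, and (2) follows because $F$ is bounded below.
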